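# Boosting by Majority for Many Distributions at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund's boost-by-majority algorithm requests about $\ln(1/\varepsilon)/2\gamma^2$ weak hypotheses of edge $\gamma$ to reach error $\varepsilon$, and hence about $\ln N/2\gamma^2$ to classify $N$ points without error. The first number is optimal. We show that the second is not. If the final vote may be weighted, the correct number is about $\ln(\gamma^2N)/2\gamma^2$. More generally, the number of requests that Freund's theorem spends on one distribution suffices, up to lower-order terms, for $1/\gamma^2$ arbitrary distributions simultaneously. For any number of distributions we give upper and lower bounds that agree in the leading constant. No assumption is made on the weak hypotheses, and on a finite sample the algorithm runs in polynomial time. We also give consequences for margins and for convex minimization over the simplex.

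## 1. INTRODUCTION

A weak learning algorithm is one that, for any distribution over the examples, finds a hypothesis whose error is at most $1/2-\gamma$. A boosting algorithm presents it with a sequence of distributions and combines the answers into one accurate rule. Every answer costs a run of the weak learner, so the number of answers requested is a basic measure of efficiency.

Freund [Fre95] studied this measure through a game between a *weightor*, who picks the distributions, and a *chooser*, who decides where each hypothesis is correct. Put
$$D=-\tfrac12\ln(1-4\gamma^2)=2\gamma^2+O(\gamma^4).$$
His main theorem (Theorem 2.1 there) states that on any probability space the weightor can, in $k$ iterations, bring the error of the majority vote down to
$$\Pr[\mathrm{Bin}(k,\tfrac12+\gamma)\le k/2]\le e^{-Dk}. \tag{1}$$
He proved that this is optimal on spaces without atoms, and suggested that some improvement should be possible on finite spaces. The finite case is the one that arises when a training sample of size $N$ must be fitted exactly. There (1) gives $k\approx(\ln N)/D$.

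Later general-purpose algorithms have the same dependence on $N$. They include AdaBoost [FS97] and its margin-maximizing and totally corrective versions [RW05, WLR06]. The closest work to ours is that of Grønlund, Larsen, and Mathiasen [GLM19]. They show that the final vote need contain only $O(\gamma^{-2}\ln(2+\gamma^2N))$ hypotheses. However, their algorithm first requests $\Theta(\gamma^{-2}\ln N)$ hypotheses and then discards most of them. Cutting-plane methods make $O(N\ln(1/\gamma))$ requests [NY83]. To our knowledge, the best previous bound on the number of requests was the minimum of these last two expressions.

In this paper we determine the optimal number of requests when the final majority is weighted. We do so for a more general goal: error below $\varepsilon$ on each of $B$ given distributions. Applying (1) to their average gives $Dk\approx\ln(B/\varepsilon)$. We show that the truth is
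$$Dk\approx\ln\frac{\max\{1,\gamma^2B\}}{\varepsilon}.$$
Thus the first $1/\gamma^2$ distributions are essentially free. On a sample of size $N=\gamma^{-3}$, asymptotically one third of Freund's iterations suffice. For $N=\Theta(\gamma^{-2})$ the saving over all of the above methods is a factor of order $\ln(1/\gamma)$. For a single distribution without atoms there is, necessarily, no gain.

Our strategy joins two known methods. Weight is divided *among* the distributions by a form of the center-of-gravity method [Lev65, New65]. It is divided *within* each distribution by minimizing relative entropy, as in totally corrective boosting [KW99, WLR06]. Dadush, Jiang, and Reis [DJR22] used, in discrepancy theory, the related observation that coarse knowledge of a distribution reduces the entropy radius of the simplex. What is new here is a single potential under which every request advances both methods together, without the factor $\ln(1/\gamma)$ per dimension that cutting-plane methods usually pay.

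In Section 2 we define the game, give the strategy, and prove that it is optimal. We also show that equal weights in the final vote cannot achieve the same result. In Section 3 we turn the strategy into a boosting algorithm. Section 4 contains two extensions and Section 5 some open problems. Two elementary estimates are proved in the appendixes.

## 2. THE WEIGHTED MAJORITY-VOTE GAME

The game is played on a measurable space $X$ that carries probability measures $V_1,\dots,V_B$. Its parameters are a threshold $\theta\ge-1$ and a gap $0<\nu\le1$ with $\theta+\nu\le1$. Iteration $j=1,\dots,k$ has two steps:

1. The weightor picks a probability measure $W_j$ on $X$.
2. The chooser picks a measurable $a_j:X\to[-1,1]$, taking finitely many values, with $\int a_j\,dW_j\ge\theta+\nu$.

At the end the weightor picks a probability vector $\lambda\in\mathbb R^k$. Its $b$th *loss* is
$$V_b\Big\{x:\sum_j\lambda_ja_j(x)\le\theta\Big\}.$$
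It *wins* if all $B$ losses are smaller than $\varepsilon$.

In the *binary game* we have $\theta=0$ and $\nu=2\gamma$, and the chooser must use the values $\pm1$. The value $+1$ means that the $j$th weak hypothesis is correct. Freund's game is the binary game with $B=1$ and $\lambda_j=1/k$. Let $k^*(\gamma,\varepsilon,B)$ be the least $k$ for which the weightor can win the binary game for all choices of $X,V_1,\dots,V_B$. Our main result is the following.

**THEOREM 2.1.** *There is an absolute constant $C$ such that, for all $0<\gamma\le1/4$, $0<\varepsilon\le1$ and $B\ge1$,*
$$L-3\ln(1+L)-C\ \le\ D\,k^*(\gamma,\varepsilon,B)\ \le\ L+5\ln(1+L)+C,$$
*where $L=\ln(\max\{1,\gamma^2B\}/\varepsilon)$.*

Taking $V_1,\dots,V_N$ to be the point masses of an $N$-point set, and $\varepsilon=1$, gives the problem of classifying every point correctly.

We first explain the idea of the strategy. If the weightor has not won, then some weighting is unfavorable to all the answers received so far. Such a weighting consists of a mass for each $V_b$ and a bounded density with respect to each $V_b$. The weightor gives every vector of masses a score, which is the cost of the best densities that go with it. It then plays the average candidate under these scores. Each answer lowers the total score, while an unfavorable weighting keeps the total score from becoming too small.

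The masses of that weighting may lie on the boundary of the simplex, where neighborhoods have very small volume. We therefore allow candidates to have a small negative part. Only the positive part of the average is shown to the chooser.

We now fix notation. Let $0<\eta\le1/100$ and put
$$\alpha=\frac{\eta^2}{(1-2\eta)\nu},\qquad \beta=(1+4\eta)\alpha^2 .$$
Write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

Let $\Omega=X\times\{1,\dots,B\}$, and let $V$ be the measure that equals $V_b$ on the $b$th *layer* $X\times\{b\}$. A function on $X$ is also regarded as a function on $\Omega$. All functions on $\Omega$ below are measurable and take finitely many values, and we ignore null sets. For $u\ge0$, let $|u|_b$ be its integral over layer $b$, and put
$$R(u)=\sum_b\int_{X\times\{b\}}u\ln\frac{u}{|u|_b}\,dV .$$
The function $R$ is nonnegative. It is convex because $x\ln(x/y)$ is jointly convex.

The set of mass vectors is
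$$P=\Big\{p\in(0,\infty)^B:\ 1\le\sum_bp_b\le1+2\eta\Big\}.$$
For $p\in P$, let $\mathcal W(p)$ be the set of pairs $w=(w^+,w^-)$ of nonnegative functions with $|w^+|_b=p_b$ and $|w^-|_b=\eta/B$ for all $b$. We write $\langle w,c\rangle=\int(w^+-w^-)c\,dV$.

The weightor records the $j$th answer as a function $c_j$ on $\Omega$, defined below. After $i$ iterations, let
$$F_i(w)=R(w^+)+R(w^-)+\frac1{2\eta}\sum_{j\le i}\langle w,c_j\rangle_+^2,$$
$$\psi_i(p)=\min_{w\in\mathcal W(p)}F_i(w),\qquad Z_i=\int_Pe^{-\beta\psi_i(p)}\,dp .$$
We call $Z_i$ the *potential*.

The minimum is attained. Indeed, consider the finite partition generated by the layers and by $c_1,\dots,c_i$. Averaging $w$ over its cells does not increase $F_i$, so the minimization is over a compact set of finite dimension. The minimizer $w_p$ is unique by strict convexity, and therefore depends continuously on $p$.

In iteration $i+1$ the weightor acts as follows.

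1. Let $\bar v=\mathbb E(w_p^+-w_p^-)$, where $p$ has density $e^{-\beta\psi_i(p)}/Z_i$. Take any $v$ with $\int|v-\bar v|\,dV\le\eta\nu/2$. (This tolerance is used only in Section 3.)
2. Play the measure $W_{i+1}(S)\propto\int_{S\times\{1,\dots,B\}}v_+\,dV$. It is well defined because $\int\bar v\,dV\ge1-\eta$.
3. On receiving $a_{i+1}$, set $c_{i+1}=a_{i+1}-\theta$ where $v>0$, and $c_{i+1}=-1-\theta$ elsewhere.

After $k$ iterations it picks a $\lambda$ that minimizes the largest loss. Note that
$$c_j\le a_j-\theta,\qquad |c_j+\theta|\le1,\qquad |c_j|\le2,\qquad |c_j-\nu|\le2. \tag{2}$$

**THEOREM 2.2.** *Let $B\nu^2\le1$ and $0<\varepsilon\le1$. The strategy wins against every chooser if*
$$(1-11\eta)\frac{k\nu^2}{2}>(1+3\eta)\ln\frac1\varepsilon+\frac{B\nu^2}{\eta^4}\ln\frac{3}{\eta\nu\sqrt B}. \tag{3}$$

The proof rests on two bounds on the potential.

**LEMMA 2.3.** *In every iteration, $\ln(Z_i/Z_{i+1})\ge(1-10\eta)\beta\nu^2/2$.*

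**LEMMA 2.4.** *If $B\nu^2\le1$ and no choice of $\lambda$ wins after $k$ iterations, then*
$$\ln\frac{Z_0}{Z_k}\le B\ln\frac3{\eta\nu\sqrt B}+\beta\Big((1+3\eta)\ln\frac1\varepsilon+\frac{\eta k\nu^2}2\Big).$$

For the first of these we must exclude an answer that hurts a tiny fraction of the candidates very much and leaves the others alone. The next lemma, proved in Appendix A, does this.

**LEMMA 2.5.** *Let $Y$ be a bounded random variable with $\mathbb EY\ge\mu$, where $0<\mu\le10^{-4}$. Suppose that some log-concave function $G$ satisfies*
$$\Pr[Y\ge y]\le G(y)\le\mathbb E\,e^{-(y-Y)_+^2/2}\quad\text{for all real }y. \tag{4}$$
*Then $\mathbb E\,e^{-Y_+^2/2}\le\exp(-(1-\sqrt\mu)^2\mu^2/2)$.*

*Proof of Lemma 2.3.* Write $c=c_{i+1}$. Let $Y=Y(p)=\alpha\langle w_p,c\rangle$, with $p$ distributed as in step 1.

We first bound the mean of $Y$. The restriction on the chooser gives
$$\int v(c-\nu)\,dV=\int v_+(a_{i+1}-\theta-\nu)\,dV+\int v_-(1+\theta+\nu)\,dV\ge0 .$$
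By (2), replacing $v$ with $\bar v$ changes the left side by at most $\eta\nu$. Since $\int\bar v\,dV\ge1-\eta$, we get $\int\bar vc\,dV\ge(1-2\eta)\nu$. That is, $\mathbb EY\ge\eta^2$.

Next we bound the cost of moving away from $w_p$. Regard a pair in $\mathcal W(p)$ as one nonnegative function on two copies of $\Omega$. All these functions have the same total mass $M\le1+3\eta$. For such functions, Pinsker's inequality reads $\mathrm{KL}(w\|w')\ge\|w-w'\|_1^2/2M$. Let $w\in\mathcal W(p)$ and $w^t=(1-t)w_p+tw$. Using the convexity of the squared terms in $F_i$,
$$\begin{aligned}(1-t)F_i(w_p)+tF_i(w)-F_i(w^t)&\ge(1-t)\mathrm{KL}(w_p\|w^t)+t\,\mathrm{KL}(w\|w^t)\\&\ge\frac{t(1-t)}{2M}\|w-w_p\|_1^2 .\end{aligned}$$
We have $F_i(w^t)\ge F_i(w_p)$. Dividing by $t$ and letting $t\to0$ gives $F_i(w)\ge\psi_i(p)+\|w-w_p\|_1^2/2M$. Also $\langle w-w_p,1\rangle=0$, so (2) gives $|\langle w-w_p,c\rangle|\le\|w-w_p\|_1$. Therefore
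$$F_i(w)\ge\psi_i(p)+\frac{\langle w-w_p,c\rangle^2}{2(1+3\eta)}\qquad\text{for all }w\in\mathcal W(p). \tag{5}$$

Add $\langle w,c\rangle_+^2/2\eta$ to both sides. Since $\langle w_p,c\rangle_+\le|\langle w-w_p,c\rangle|+\langle w,c\rangle_+$, the Cauchy–Schwarz inequality gives
$$F_{i+1}(w)\ge\psi_i(p)+\frac{\langle w_p,c\rangle_+^2}{2(1+4\eta)} .$$
Hence $\beta\psi_{i+1}\ge\beta\psi_i+Y_+^2/2$, and so
$$Z_{i+1}/Z_i\le\mathbb E\,e^{-Y_+^2/2}. \tag{6}$$

It remains to produce the function $G$. Let
$$\Psi(p,y)=\inf\{F_i(w):w\in\mathcal W(p),\ \alpha\langle w,c\rangle\ge y\},\qquad G(y)=\frac1{Z_i}\int_Pe^{-\beta\Psi(p,y)}\,dp,$$
where an empty infimum is $+\infty$. The function $F_i$ is convex and the constraints are linear in $(w,p,y)$, so $\Psi$ is jointly convex. A marginal of a log-concave function is log-concave [Pre73]. Thus $G$ is log-concave.

If $Y(p)\ge y$, then $\Psi(p,y)=\psi_i(p)$. In all cases, (5) gives $\beta\Psi(p,y)\ge\beta\psi_i(p)+(y-Y(p))_+^2/2$. These two facts imply (4). By (6) and Lemma 2.5 with $\mu=\eta^2$,
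$$\ln\frac{Z_i}{Z_{i+1}}\ge\frac{(1-\eta)^2\eta^4}2=\frac{(1-\eta)^2(1-2\eta)^2}{1+4\eta}\cdot\frac{\beta\nu^2}2\ge(1-10\eta)\frac{\beta\nu^2}2 .\qquad∎$$

*Proof of Lemma 2.4.* Partition $\Omega$ according to the layers and the values of $a_1,\dots,a_k$. Let $Q$ be the polytope of nonnegative functions $u$ that are constant on the cells, have $\int u\,dV=1$, and satisfy $u\le|u|_b/\varepsilon$ on each layer $b$.

For every $\lambda$, some loss is at least $\varepsilon$. The normalized indicator of that loss set, placed in its layer, is a $u\in Q$ with $\sum_j\lambda_j\int u(a_j-\theta)\,dV\le0$. By the minimax theorem, a single $u\in Q$ satisfies $\int u(a_j-\theta)\,dV\le0$ for all $j$. By (2),
$$\int uc_j\,dV\le0\qquad(j=1,\dots,k). \tag{7}$$

Write $u=\sum_b\pi_bq_b$, where $\pi_b=|u|_b$ and $q_b\le1/\varepsilon$ is a probability density on layer $b$. If $\pi_b=0$, take $q_b=1$ on that layer. Let $s=\eta\nu/\sqrt{2B}$, which is smaller than $\eta/B$. For $\xi$ uniform in $[-s,s]^B$, define
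$$p_b=\pi_b+\frac\eta B+\xi_b,\qquad w^+=\sum_bp_bq_b,\qquad w^-=\frac\eta B\sum_bq_b .$$
Then $p\in P$ and $w\in\mathcal W(p)$, and $R(w^+)+R(w^-)\le(1+3\eta)\ln(1/\varepsilon)$. By (7),
$$\langle w,c_j\rangle_+\le\Big|\sum_b\xi_b\int q_bc_j\,dV\Big| .$$
The $\xi_b$ are independent, with mean zero and variance $s^2/3$. So the square of the right side has expectation at most $4Bs^2/3\le\eta^2\nu^2$. It follows that
$$\mathbb E_\xi\,\psi_k(p)\le(1+3\eta)\ln(1/\varepsilon)+\eta k\nu^2/2 .$$
Restricting the integral $Z_k$ to this cube and using Jensen's inequality,
$$\ln Z_k\ge B\ln(2s)-\beta\,\mathbb E_\xi\psi_k(p).$$
On the other hand, $Z_0\le\mathrm{vol}(P)\le(1+2\eta)^B/B!\le(3/B)^B$. As $2sB\ge\eta\nu\sqrt B$, the lemma follows. ∎

*Proof of Theorem 2.2.* Suppose that the weightor does not win. Sum Lemma 2.3 over the $k$ iterations, compare with Lemma 2.4, and divide by $\beta\ge\eta^4/\nu^2$. The result contradicts (3). ∎

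When there are too many measures we *merge* them. Split them into $B'$ groups of at most $r=\lceil B/B'\rceil$ measures, and replace each group by its average. A loss below $\varepsilon/r$ for an average implies a loss below $\varepsilon$ for each of its members.

**COROLLARY 2.6.** *For every $B$, the weightor can win in $O\big(\nu^{-2}\ln((2+\nu^2B)/\varepsilon)\big)$ iterations.*

*Proof.* Take $\eta=1/100$ and $B'=\min\{B,\lfloor\nu^{-2}\rfloor\}$. Then $r\le1+2\nu^2B$, and the last term of (3), with $B'$ in place of $B$, is bounded by a constant. ∎

*Proof of the upper bound in Theorem 2.1.* Let $\nu=2\gamma$ and $\eta=1/(100(1+L))$. Put
$$L'=L+\ln(9\eta^{-5})=L+5\ln(1+L)+O(1).$$

Suppose first that $\nu^2>\eta^5$. Then $\ln(B/\varepsilon)\le L+\ln\gamma^{-2}\le L'$. Freund's strategy, applied to the average of all the measures, wins by (1) as soon as $Dk>L'$.

Suppose now that $\nu^2\le\eta^5$. Merge the measures into $B'=\min\{B,\lfloor\eta^5/\nu^2\rfloor\}$ groups. Then
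$$r\le1+8\gamma^2B\eta^{-5}\le9\eta^{-5}\max\{1,\gamma^2B\},$$
so $\ln(r/\varepsilon)\le L'$. The function $t\mapsto t\ln(3/(\eta\sqrt t))$ increases on $(0,1]$, and $B'\nu^2\le\eta^5$. Hence the last term of (3) is at most $\eta\ln(3\eta^{-7/2})\le1$. By Theorem 2.2, the weightor wins as soon as
$$(1-11\eta)k\nu^2/2>(1+3\eta)L'+1 .$$
Here $D\le(1+\eta)\nu^2/2$ and $\eta L'=O(1)$. So the least such $k$ has $Dk\le L'+O(1)$. ∎

### 2.1. Optimality of the Strategy

As in earlier lower bounds [Fre95, KY15], the chooser imitates independent coin flips. A random answer need not be legal. We show, however, that $k$ random answers are more likely to be all legal than to admit a good vote.

Let $k$ be odd, and let $q$ be the probability that $k$ independent signs of mean $2\gamma$ have a negative sum. In Appendix B we check that, for $\gamma\le1/4$,
$$1/q=O\big(\sqrt{1+Dk}\;e^{Dk}\big). \tag{8}$$

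**LEMMA 2.7.** *Let $\gamma\le1/4$ and $N=\lceil C_0k\ln(2/q)/q\rceil$, where $C_0$ is a large absolute constant. Against any strategy in the binary game on $N$ points, there is a legal sequence of $k$ answers for which every weighted vote fails on at least $qN/2$ points.*

*Proof.* Let all the values $a_j(x)$ be independent signs of mean $2\gamma$.

Condition on the past, and let $S=\sum_xW_j(x)(a_j(x)-2\gamma)$ and $\sigma^2=\mathbb ES^2$. The fourth central moment of one sign is $(1-4\gamma^2)(1+12\gamma^2)$, which is at most three times its squared variance. Therefore $\mathbb ES^4\le3\sigma^4$, and Hölder's inequality gives $\mathbb E|S|\ge\sigma/\sqrt3$. Since
$$\tfrac12\mathbb E|S|=\mathbb ES_+\le\sigma\sqrt{\Pr[S>0]},$$
the answer is legal with probability at least $1/12$. Thus all $k$ answers are legal with probability at least $12^{-k}$.

For $\lambda\in\mathbb R^k$, let $H_\lambda=\{z\in\{\pm1\}^k:\lambda\cdot z\le0\}$. This set contains at least one member of each pair $\{z,-z\}$. The less likely member of a pair is the one with a negative sum, so $\Pr(H_\lambda)\ge q$. The sets $H_\lambda$ form a class of VC dimension at most $k$.

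We use the relative deviation inequality [AS93]. For a class of VC dimension at most $k$ and $N\ge k$ independent points, it states that
$$\Pr\Big[\exists H:\ \Pr(H)-\widehat\Pr(H)>t\sqrt{\Pr(H)}\Big]\le4(2eN/k)^ke^{-Nt^2/4},$$
where $\widehat\Pr$ denotes empirical frequency. Apply it with $t=\sqrt q/2$ to the $N$ vectors $(a_1(x),\dots,a_k(x))$. The probability that some $H_\lambda$ contains fewer than $qN/2$ of them is at most $4(2eN/k)^ke^{-qN/16}$. For large $C_0$ this is smaller than $12^{-k}$. So some outcome has both required properties. ∎

*Proof of the lower bound in Theorem 2.1.* Let $k\in\{k^*,k^*+1\}$ be odd. The weightor can win in $k$ iterations, since it may ignore the last answer. Consider the space of Lemma 2.7.

If all the $V_b$ are uniform, the chooser can force loss $q/2$. Hence $1/\varepsilon<2/q$.

If $B\lfloor1/\varepsilon\rfloor\ge N$, we could cover the space by $B$ sets of at most $1/\varepsilon$ points and let the $V_b$ be uniform on them. One mistake would then lose the game. Hence $B/\varepsilon\le2B\lfloor1/\varepsilon\rfloor<2N$.

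Combining these two bounds with (8) and $2\gamma^2\le D$,
$$e^L\le\max\{2/q,\ 2\gamma^2N\}=O\big((1+Dk)^3e^{Dk}\big).$$
So either $Dk>L$, or $Dk\ge L-3\ln(1+L)-O(1)$. Finally, $Dk^*\ge Dk-1$. ∎

For $\varepsilon=1$ the argument needs only point masses. Both bounds therefore apply to the problem of classifying a finite set without error.

### 2.2. The Need for Weights

The freedom to choose $\lambda$ is essential. For $B=\lceil\gamma^{-2}\rceil$ and constant $\varepsilon$, Theorem 2.1 gives $O(\gamma^{-2})$ iterations. The next result shows that a plain majority can still be defeated after $\Omega(\gamma^{-2}\ln(1/\gamma))$ iterations. It adapts the random-sign lower bound for prediction with expert advice [CFH+97].

**THEOREM 2.8.** *There is a constant $c>0$ with the following property. Let $B$ be sufficiently large, $\gamma\le1/4$, and $3\ln B\le k\le c\gamma^{-2}\ln B$. Then there are $B$ measures for which no strategy in the binary game with $\lambda_j=1/k$ keeps all losses below $3/4$.*

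*Proof.* Let $V_b$ be uniform on $X_b$, where $X_1,\dots,X_B$ are disjoint unit intervals whose union is $X$. In iteration $j$ the chooser draws independent fair signs $\sigma_{bj}$ and puts
$$\bar\sigma_j=\sum_bW_j(X_b)\sigma_{bj},\qquad u_{bj}=2\gamma+\tfrac14(\sigma_{bj}-\bar\sigma_j)\in[-1,1].$$
The earlier answers cut $X_b$ into cells, each a finite union of intervals. In every cell, the chooser sets $a_j=1$ on a subset that has exactly the fraction $(1+u_{bj})/2$ of the cell's length and at least that fraction of its weight. Such a subset exists: join the cell into a circle and average over the rotations of an arc.

The answer is legal because $\sum_bW_j(X_b)u_{bj}=2\gamma$. For fixed signs $\sigma$, the functions $a_j$ are independent under $V_b$, with means $u_{bj}$.

For large $B$ and $k\ge3\ln B$, the expected maximum of $B$ independent simple random walks of length $k$ is at least $4c_1\sqrt{k\ln B}$, for an absolute constant $c_1>0$ [OP15]. Since $\mathbb E\bar\sigma_j=0$,
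$$\mathbb E\min_b\sum_ju_{bj}\le2\gamma k-c_1\sqrt{k\ln B}\le-2\sqrt k$$
when $c$ is small and $B$ is large. So for some outcome and some $b$, the sum $\sum_ja_j$ has mean at most $-2\sqrt k$ and variance at most $k$ under $V_b$. By Chebyshev's inequality, the $b$th loss is at least $3/4$. ∎

## 3. BOOSTING A WEAK LEARNER USING A WEIGHTED VOTE

### 3.1. Preliminaries

Let **WeakLearn** be an algorithm that receives $m_0$ examples, drawn from any distribution and labeled $\pm1$ by the target concept. With probability at least $\rho$, it returns a $\pm1$-valued hypothesis whose error is at most $1/2-\gamma$. We assume $\gamma\le1/4$.

The *margin* of a vote $\sum_j\lambda_jh_j$ on an example $(x,y)$ is $y\sum_j\lambda_jh_j(x)$. We count arithmetic operations, calls to **WeakLearn**, and evaluations of its hypotheses at unit cost.

### 3.2. Boosting on a Sample

Given a sample of $N$ examples, the algorithm plays the game on the sample, with the $N$ point masses and $\varepsilon=1$. In iteration $j$ it runs **WeakLearn** on examples resampled according to $W_j$. It repeats this until it obtains an $h_j$ whose $W_j$-error is at most $1/2-\gamma$, a condition that it can check exactly. It then sets $a_j(x,y)=yh_j(x)$. At the end it finds, by linear programming, the $\lambda$ that maximizes the smallest margin.

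**THEOREM 3.1.** *With probability at least $1-\delta$, the algorithm achieves either of the following, according to the parameters used.*

(a) *It outputs a vote consistent with the sample after $k$ iterations, where*
$$Dk\le L+5\ln(1+L)+C,\qquad L=\ln\max\{1,\gamma^2N\}.$$

(b) *For a given $0<\nu\le2\gamma$, it outputs a vote all of whose margins exceed $2\gamma-\nu$, after $k=O(\nu^{-2}\ln(2+\nu^2N))$ iterations.*

*The expected number of calls to **WeakLearn** is at most $k/\rho$. The expected running time is polynomial in $N$, $m_0$, $1/\nu$, $1/\rho$ and $\ln(1/\delta)$, where $\nu=2\gamma$ in case (a).*

*Proof.* Part (a) is the upper bound of Theorem 2.1. Part (b) is Corollary 2.6 with $\theta=2\gamma-\nu$. Each iteration takes at most $1/\rho$ calls in expectation. Freund's strategy, which is used in one case of (a), has explicit weights. So it remains only to implement step 1 of our strategy.

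For a given $p$, computing $\psi_i(p)$ means minimizing an explicit convex function over a product of simplices. This can be done to any required precision in polynomial time. By the strong convexity shown before (5), an approximate minimizer is also close to $w_p$ in $L_1$. Taking $w$ constant on each layer shows that $0\le\beta\psi_i=O(\beta k/\eta)$.

We now use the sampling theorem for log-concave densities [LV07]. Suppose that a convex body in $\mathbb R^B$ contains a given ball of radius $r_0$ and has diameter $r_1$. Suppose also that a convex function on it, with values in $[0,H]$, can be evaluated. Then the density proportional to the exponential of its negative can be sampled within total variation $\tau$ in time polynomial in $B$, $H$, $r_1/r_0$ and $1/\tau$.

For the closure of $P$ we have $r_1/r_0=O(B/\eta)$, so all these parameters are polynomial. Take $\tau$ and the error in $w_p$ to be small constant multiples of $\eta\nu$. Average $w_p^+-w_p^-$ over $O\big((N/\eta\nu)^2\ln(2Nk/\delta)\big)$ independent draws. By Hoeffding's inequality, applied to each of the $N$ coordinates, the average is an admissible $v$ with probability at least $1-\delta/k$. ∎

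### 3.3. Relations to Other Bounds

The algorithms of [RW05, WLR06] need $O(\nu^{-2}\ln N)$ iterations to come within $\nu$ of the guaranteed margin. The vote in part (b) has the same order of size as the one in [GLM19]. The difference is that here this size also bounds the number of hypotheses requested.

Sample-optimal boosting algorithms, from [LR22] to the recent [CLZ26], repeatedly compute a vote with margins $\Omega(\gamma)$ on a sample, at a cost of $O(\gamma^{-2}\ln N)$ calls each time. For weak hypotheses of VC dimension $d$ and constant confidence, their sample size is $N=O(d/\gamma^2\varepsilon)$. At that size, part (b) computes such a vote with $O(\gamma^{-2}\ln(2d/\varepsilon))$ weak hypotheses, so $\gamma$ disappears from the logarithm.

Fewer calls are possible under structural assumptions on the weak hypotheses [AGHM21] or on the concept class [PT26]. We make no such assumption.

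## 4. EXTENSIONS

### 4.1. Very Small Spaces

Suppose that $N\nu^2\le1$. Apply Theorem 2.2 to the $N$ point masses, with $\varepsilon=1$ and $\eta=1/100$. The weightor wins in
$$O\Big(N\ln\frac2{N\nu^2}\Big)$$
iterations. This joins the cutting-plane bound $O(N\ln(1/\nu))$ for small $N$ to the bound of Corollary 2.6, and equals $O(N)$ at $N\approx\nu^{-2}$.

### 4.2. Convex Minimization over the Simplex

Let $\phi$ be a convex function on the probability simplex in $\mathbb R^N$. Suppose that an oracle returns its value at a query point and a subgradient in $[-1,1]^N$. The classical methods minimize $\phi$ to accuracy $O(\nu)$ with $O(\min\{\nu^{-2}\ln N,\ N\ln(1/\nu)\})$ queries [NY83].

**COROLLARY 4.1.** *A point whose value is within $2\nu$ of the minimum can be found with $O(\nu^{-2}\ln(2+\nu^2N))$ queries.*

*Proof.* Play on $N$ points with $\theta=-\nu$. If $g_j$ is the subgradient at $W_j$, answer $a_j(x)=(g_j(x)-g_j\cdot W_j)/2$, which is legal. Corollary 2.6 gives a $\lambda$ with $\sum_j\lambda_ja_j(x)>-\nu$ for all $x$. Then, for every $w$ in the simplex,
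$$\phi(w)\ge\sum_j\lambda_j\big(\phi(W_j)+g_j\cdot(w-W_j)\big)\ge\min_j\phi(W_j)-2\nu .\qquad∎$$

## 5. SUMMARY AND OPEN PROBLEMS

We have determined, with its leading constant, the number of iterations needed to win the weighted majority-vote game on a finite space or for several measures. For a fixed $k$, the number of points that can be fitted exactly is larger than Freund's theorem gives by a factor $\gamma^{-2}$, up to powers of $1+\gamma^2k$.

Several questions remain. The coefficient of $\ln(1+L)$ in Theorem 2.1 is not determined, and our additive constant is large. The algorithm is polynomial but far slower per iteration than AdaBoost, and a simple update rule with the same guarantee would be useful. Finally, like boost-by-majority, the strategy must be given $\gamma$ in advance. We do not know whether the leading constant can be kept without this knowledge.

## APPENDIX A: PROOF OF LEMMA 2.5

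If $\mathbb E(1-e^{-Y_+^2/2})>\mu^2/2$, the conclusion is immediate. Assume the contrary. Then
$$\Pr[Y\ge1]\le\frac{\mu^2/2}{1-e^{-1/2}}\le2\mu^2 .$$
Let $y_0$ be a median of $Y$, so that $y_0<1$. Let $y_1=1+2\sqrt{\ln(1/\mu)}$. By (4),
$$G(y_0)\ge\tfrac12,\qquad G(y_1)\le\Pr[Y\ge1]+e^{-(y_1-1)^2/2}\le3\mu^2 .$$
In particular $G(y_1)/G(y_0)\le1/e$. Log-concavity now gives, for $t\ge0$,
$$\Pr[Y\ge y_1+t]\le G(y_1+t)\le3\mu^2e^{-t/(y_1-y_0)} .$$

Let $T=\min(Y_+,1)$. Since $\mathbb EY_-\ge\frac12(y_0)_-$,
$$\begin{aligned}\mu\le\mathbb EY&=\mathbb ET+\int_1^\infty\Pr[Y\ge y]\,dy-\mathbb EY_-\\&\le\mathbb ET+2\mu^2y_1+3\mu^2\big(y_1+(y_0)_-\big)-\tfrac12(y_0)_-\\&\le\mathbb ET+5\mu^2y_1 .\end{aligned}$$
For $\mu\le10^{-4}$ we have $5\sqrt\mu\,y_1\le1$, so $\mathbb ET\ge(1-\sqrt\mu)\mu$. The function $e^{-t^2/2}$ is decreasing for $t\ge0$ and concave on $[0,1]$. Hence
$$\mathbb E\,e^{-Y_+^2/2}\le\mathbb E\,e^{-T^2/2}\le e^{-(\mathbb ET)^2/2},$$
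which proves the lemma. ∎

## APPENDIX B: PROOF OF INEQUALITY (8)

The probability that the $k$ signs sum to $-(2i+1)$ is
$$2^{-k}\binom{k}{(k-1)/2-i}\cdot\Big(\frac{1-2\gamma}{1+2\gamma}\Big)^{i+1/2}\cdot e^{-Dk}.$$
Consider the integers $0\le i\le\frac12\min\{\sqrt k,1/\gamma\}$. For each of them, the first factor is $\Omega(1/\sqrt k)$ by Stirling's formula, and the second is $\Omega(1)$ because $\gamma\le1/4$. Summing over these $i$,
$$q=\Omega\big(e^{-Dk}\min\{1,\ 1/(\gamma\sqrt k)\}\big).$$
Since $2\gamma^2\le D$, this gives (8). ∎

## REFERENCES

[AGHM21] Alon, N., Gonen, A., Hazan, E., and Moran, S. (2021), Boosting simple learners, *in* "Proceedings, 53rd ACM Symposium on Theory of Computing."

[AS93] Anthony, M., and Shawe-Taylor, J. (1993), A result of Vapnik with applications, *Discrete Appl. Math.* **47**, 207–217.

[CFH+97] Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D. P., Schapire, R. E., and Warmuth, M. K. (1997), How to use expert advice, *J. ACM* **44**, 427–485.

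[CLZ26] da Cunha, A., Larsen, K. G., and Zou, L.-Y. (2026), Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension, arXiv:2610.10383.

[DJR22] Dadush, D., Jiang, H., and Reis, V. (2022), A new framework for matrix discrepancy: Partial coloring bounds via mirror descent, *in* "Proceedings, 54th ACM Symposium on Theory of Computing."

[Fre95] Freund, Y. (1995), Boosting a weak learning algorithm by majority, *Inform. and Comput.* **121**, 256–285.

[FS97] Freund, Y., and Schapire, R. E. (1997), A decision-theoretic generalization of on-line learning and an application to boosting, *J. Comput. System Sci.* **55**, 119–139.

[GLM19] Grønlund, A., Larsen, K. G., and Mathiasen, A. (2019), Optimal minimal margin maximization with boosting, *in* "Proceedings, 36th International Conference on Machine Learning."

[KW99] Kivinen, J., and Warmuth, M. K. (1999), Boosting as entropy projection, *in* "Proceedings, 12th Conference on Computational Learning Theory."

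[KY15] Klein, P., and Young, N. E. (2015), On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms, *SIAM J. Comput.* **44**, 1154–1172.

[Lev65] Levin, A. Yu. (1965), On an algorithm for the minimization of convex functions, *Soviet Math. Dokl.* **6**, 286–290.

[LR22] Larsen, K. G., and Ritzert, M. (2022), Optimal weak to strong learning, *in* "Advances in Neural Information Processing Systems 35."

[LV07] Lovász, L., and Vempala, S. (2007), The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* **30**, 307–358.

[New65] Newman, D. J. (1965), Location of the maximum on unimodal surfaces, *J. ACM* **12**, 395–398.

[NY83] Nemirovsky, A. S., and Yudin, D. B. (1983), "Problem Complexity and Method Efficiency in Optimization," Wiley, New York.

[OP15] Orabona, F., and Pál, D. (2015), Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice, arXiv:1511.02176.

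[Pre73] Prékopa, A. (1973), On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* **34**, 335–343.

[PT26] Prairie, A., and Tan, L.-Y. (2026), Boosting with list-decodable codes, arXiv:2607.05791.

[RW05] Rätsch, G., and Warmuth, M. K. (2005), Efficient margin maximizing with boosting, *J. Mach. Learn. Res.* **6**, 2131–2152.

[WLR06] Warmuth, M. K., Liao, J., and Rätsch, G. (2006), Totally corrective boosting algorithms that maximize the margin, *in* "Proceedings, 23rd International Conference on Machine Learning."
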